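# The Secrecy Capacity Region of the Less Noisy Gaussian Compound Multiple Access Channel with a Confidential Message

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the secrecy capacity region of the real Gaussian compound multiple access channel with a confidential message when the power gains satisfy the less noisy condition $h_2/g_2\ge h_1/g_1>1$. The result covers all powers and all three rates. As in the original model, secrecy is weak and only the confidential sender may randomize. The converse follows from a new extremal inequality for the entropy of a sum of two independent vectors, and it gives an outer bound whenever $h_1>g_1$. In the optimal code, the common message selects a rotation of the power allocation. For every less noisy channel, there are powers at which this code strictly improves on the known Gaussian inner bound, even with time sharing.

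## I. INTRODUCTION

Information-theoretic secrecy over noisy channels began with Wyner's wire-tap channel [1]. Csiszár and Körner [2] added a common message and removed the degradedness assumption. Their Gaussian region is known explicitly [3]. Confidential messages over multiple access channels were studied in [4], and compound multiple access channels without secrecy in [5].

Zivari-Fard, Akhbari, Ahmadian-Attari and Aref [6] introduced the Compound Multiple Access Channel with Confidential Messages (CMAC-CM). For less noisy channels, their inner and outer bounds have the same form but range over different distributions. For Gaussian channels they gave an inner bound.

A Gaussian converse must bound from above the entropy of a sum of two independent codewords. The same difficulty arises in the Z-interference channel, where power control is known to help [7]. Costa, Nair, Ng and Wang [8] conjectured that Gaussians maximize the relevant functional under a covariance constraint. This holds for some parameters [9], but Liu [10] disproved it in general. On the two-sided interference channel, Gaussian Han–Kobayashi coding can be suboptimal even with power control [11]. In the CMAC-CM, the common message adds a further negative entropy term, which the functional of [8] does not contain.

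We prove that Gaussians maximize this larger functional, in every dimension, when both powers are priced linearly. This yields the capacity region of the less noisy Gaussian CMAC-CM.

Several ingredients have precedents. Projections in convex order appear in [12], decompositions into convex cells in [13], and conditional measures on the faces of a convex function in [14]. Sending information through a transmission schedule goes back to Kramer's work on relays [15].

Section II gives the model and Section III the results. Section IV proves the extremal inequality. Section V contains examples, and Section VI concludes.

## II. SYSTEM MODEL

The channel is
$$Y_1=\sqrt{h_1}X_1+\sqrt{h_2}X_2+Z_1,\qquad Y_2=\sqrt{g_1}X_1+\sqrt{g_2}X_2+Z_2,$$
with positive gains and real standard Gaussian noises. Logarithms are natural, $\mathsf h$ is differential entropy, $D$ is relative entropy, and $C(z)=\frac12\log(1+z)$.

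**Definition 1:** A code of length $n$ has independent uniform messages $W_0,W_1,W_2$. A stochastic encoder maps $(W_0,W_1)$ to $X_1^n$, and a deterministic encoder maps $(W_0,W_2)$ to $X_2^n$, with $E|X_i^n|^2\le nP_i$. Receiver 1 decodes all three messages. Receiver 2 decodes $(W_0,W_2)$.

**Definition 2:** A triple $(R_0,R_1,R_2)$ is achievable if there are codes with these rates whose average error probability and leakage $\frac1nI(W_1;Y_2^n)$ tend to zero. The secrecy capacity region $\mathcal C$ is the closure of the set of achievable triples.

These definitions are those of [6]. We assume $h_1>g_1$, since otherwise $R_1=0$.

**Definition 3:** The channel is *less noisy* if $h_2/g_2\ge h_1/g_1>1$.

This is the condition $I(X_2;Y_1)\ge I(X_2;Y_2)$ of [6], required only for independent Gaussian inputs. It includes the case in which $Y_2$ is a degraded version of $Y_1$.

## III. MAIN RESULTS

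Let $\mathcal R$ be the closure of the set of nonnegative triples satisfying
$$\begin{aligned}
R_1&\le E\,[C(h_1x)-C(g_1x)],\\
R_2&\le E\,C\Big(\frac{g_2y}{1+g_1x}\Big),\\
R_0+R_2&\le C(T_g)-E\,C(g_1x)
\end{aligned}\tag{1}$$
for some finitely valued random pair $x,y\ge0$ with $Ex\le P_1$ and $Ey\le P_2$. Here
$$T_g=g_1P_1+g_2P_2+2\sqrt{g_1g_2(P_1-Ex)(P_2-Ey)}.$$
We define $T_h$ in the same way with $h_i$ in place of $g_i$.

### A. Outer Bound

Write $X^{(t)}=X+B_t$, where $B$ is an independent standard Brownian motion.

**Theorem 1** (Extremal inequality): Let $0<N_1<N_2$, let $\alpha,\lambda,\kappa\ge0$, and let $\nu,\beta>0$. Among independent square-integrable vectors $X,Y$ in $\mathbb R^n$, the functional
$$\alpha I(Y;X^{(N_2)}+Y)+\lambda\mathsf h(X^{(N_1)})-(\lambda+\kappa)\mathsf h(X^{(N_2)})-\frac\nu2E|X|^2-\frac\beta2E|Y|^2$$
is maximized by $X\sim\mathcal N(0,xI)$ and $Y\sim\mathcal N(0,yI)$ for some $x,y\ge0$.

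**Remark 1:** The case $\alpha=0$ follows from the entropy power inequality; see also [16]. The case $\kappa=0$ is the isotropic functional of [8], with a price on $Y$ in place of a constraint. Pricing amounts to allowing time sharing, so there is no conflict with [10].

**Theorem 2** (Outer bound): If $h_1>g_1$, then $\mathcal C\subseteq\mathcal R$.

**Proof (Theorem 2):** Define
$$nr_1=I(X_1^n;Y_1^n|X_2^n,W_0)-I(X_1^n;Y_2^n|X_2^n,W_0),$$
$$nr_2=I(X_2^n;Y_2^n|W_0),\qquad nr_3=I(X_1^n;Y_2^n|X_2^n,W_0),$$
and $nQ_i=E|X_i^n-E[X_i^n|W_0]|^2$. Fano's inequality and secrecy give
$$nR_1\le I(W_1;Y_1^n|W_0,W_2)-I(W_1;Y_2^n|W_0,W_2)+o(n).$$
The pair $(W_0,W_2)$ determines $X_2^n$, and once $X_2^n$ is removed, receiver 2 is degraded. Hence $R_1\le r_1+o(1)$. Fano's inequality also gives
$$R_2\le r_2+o(1),\qquad R_0+R_2\le\tfrac1nI(X_1^n,X_2^n;Y_2^n)-r_3+o(1).$$
The inputs are independent given $W_0$, so $\frac1nE\,X_1^n\cdot X_2^n\le\sqrt{(P_1-Q_1)(P_2-Q_2)}$. The last mutual information is therefore at most $nC(T_g)$, with $Q_1,Q_2$ in place of $Ex,Ey$.

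Conditionally on $W_0$, apply Theorem 1 to the centered versions of $\sqrt{g_1}X_1^n$ and $\sqrt{g_2}X_2^n$, with $N_1=g_1/h_1$ and $N_2=1$. After rescaling the prices, we obtain
$$\lambda r_1+\alpha r_2-\kappa r_3-\nu Q_1-\beta Q_2\le\max_{x,y\ge0}\mathcal L(x,y),$$
where
$$\mathcal L=\lambda[C(h_1x)-C(g_1x)]+\alpha C\Big(\frac{g_2y}{1+g_1x}\Big)-\kappa C(g_1x)-\nu x-\beta y.\tag{2}$$
By the separation theorem, $(r_1,r_2,-r_3,-Q_1,-Q_2)$ is dominated, up to an arbitrarily small error, by a convex combination of the corresponding Gaussian vectors. Shrinking $x$ and $y$ slightly makes $Ex\le Q_1$ and $Ey\le Q_2$. This proves the theorem. ∎

### B. Achievability

**Theorem 3** (Capacity region): For every less noisy channel and all $P_1,P_2\ge0$, we have $\mathcal C=\mathcal R$.

**Remark 2:** For $P_2=0$, this is the region of the Gaussian broadcast channel with confidential messages [3].

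**Proof (Theorem 3):** Let $X_1,X_2$ be independent given $U$, and put $I_e=I(X_1;Y_2|X_2,U)$. By [6, Theorem 2], the following rates are achievable:
$$\begin{aligned}
R_1&\le I(X_1;Y_1|X_2,U)-I_e,\\
R_2&\le\min\{I(X_2;Y_1|X_1,U),\,I(X_2;Y_2|U)\},\\
R_0+R_2&\le I(X_1,X_2;Y_2)-I_e,\\
R_1+R_2&\le I(X_1,X_2;Y_1|U)-I_e,\\
R_0+R_1+R_2&\le I(X_1,X_2;Y_1)-I_e.
\end{aligned}$$
The usual quantization argument [17] extends this to blocks of $k$ Gaussian channel uses.

We may assume that $(x,y)$ has rational probabilities. Let $(x_j,y_j)_{j\le k}$ have that empirical distribution. Take independent standard Gaussian vectors $G_0,G_1,G_2\in\mathbb R^k$ and an independent Haar orthogonal matrix $O$. Set $U=(G_0,O)$ and
$$X_1=\sqrt{P_1-Ex}\,G_0+O\,\mathrm{diag}(\sqrt{x_j})G_1,\qquad X_2=\sqrt{P_2-Ey}\,G_0+O\,\mathrm{diag}(\sqrt{y_j})G_2.$$
Every term conditioned on $U$ equals its value under ordinary time sharing.

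The noiseless signal at receiver 2 is rotation invariant, and its norm is $\sqrt{kT_g}$ up to an error bounded in $L^2$. It can thus be coupled to $\mathcal N(0,T_gI)$ with bounded mean square error. By convexity, the relative entropy of $Y_2$ from $\mathcal N(0,(1+T_g)I)$ is at most half that error. Hence $\frac1kI(X_1,X_2;Y_2)\to C(T_g)$, and likewise $\frac1kI(X_1,X_2;Y_1)\to C(T_h)$.

We obtain (1) and three further constraints:
$$R_2\le EC(h_2y),\qquad R_1+R_2\le E[C(h_1x+h_2y)-C(g_1x)],$$
$$R_0+R_1+R_2\le C(T_h)-EC(g_1x).$$
The first two follow from (1), because $h_2/(1+h_1x)\ge g_2/(1+g_1x)$. For the third, let $r=h_1/g_1$. We have $T_h\ge rT_g$ and $T_g\ge g_1Ex$, and $z\mapsto C(rz)-C(z)$ is concave and increasing. So $C(T_h)-C(T_g)\ge E[C(h_1x)-C(g_1x)]$, and the third constraint also follows from (1). ∎

## IV. PROOF OF THE EXTREMAL INEQUALITY

Subsections A and B bound the contribution of the best $Y$ by a Fisher information. Subsection C integrates this bound along a path of conditional laws. Subsection D reduces Theorem 1 to the integrated bound. The letters $P,Q,R,U,V,W$ have new meanings in this section.

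### A. A Projection in Convex Order

Call $X$ *$t$-smooth* if it is the sum of a square-integrable vector and an independent $\mathcal N(0,tI)$ vector. For its density $p$, the function $\log p+|x|^2/(2t)$ is then convex, and $\zeta=-\nabla\log p$ lies in $L^2(p)$. Inner products and norms are taken in $L^2(p)$. For $\mu>0$, define
$$G_\mu(X)=\inf\{D(p\|q):\ q=e^{u-\mu|x|^2/2}\text{ is a density and }u\text{ is convex}\}.$$
If $Y$ is centered and independent of $X$, Jensen's inequality gives
$$\mathsf h(X+Y)\le-E\log q(X+Y)\le-E\log q(X)+\tfrac\mu2E|Y|^2.$$
Thus, for every independent $Y$,
$$I(Y;X+Y)-\tfrac\mu2E|Y|^2\le G_\mu(X).\tag{3}$$
For $X\sim\mathcal N(0,\omega^{-1}I)$, a Gaussian $Y$ maximizes the left side. The maximum is $n\gamma_\mu(\omega)$, where
$$\gamma_\mu(\omega)=\tfrac12\Big(\log\frac\omega\mu-1+\frac\mu\omega\Big)\mathbf 1_{\{\omega\ge\mu\}}.$$
We write $G_\mu(X|T)$ for the average of $G_\mu$ over the conditional laws. The admissible $q$ are closed under mixing and $D$ is jointly convex, so conditioning can only increase $G_\mu$.

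**Lemma 1:** Let $X$ be $t$-smooth. Let $W$ have at most quadratic growth, with $W-\mu|x|^2/2$ convex. Among densities $q=e^{u-W}$ with $u$ convex, a unique one minimizes $D(p\|q)$. It has finite second moment, and $\nabla u$ grows at most linearly. There is a coupling with $S\sim q$ such that
$$E[S|X]=X,\qquad\nabla u(S)=\nabla u(X).$$
Moreover, with $\bar x=E[X|\nabla u(X)]$ and $\xi=-\nabla\log q$,
$$E\,\zeta(X)\cdot F\le E\,\xi(S)\cdot F\qquad\text{for }F=\nabla u(X)\text{ and for }F=\bar x.\tag{4}$$

**Proof:** Normalize $\int e^{-W}=1$. Let $u_L$ maximize $E_pu$ over the compact set of $L$-Lipschitz convex $u$ with $\int e^{u-W}=1$, and put $q_L=e^{u_L-W}$. The first-order condition is
$$\int(q_L-p)(w-u_L)\ge0\quad\text{for every }L\text{-Lipschitz convex }w.\tag{5}$$
Taking $w=0$ gives
$$0\le D(q_L\|e^{-W})=E_{q_L}u_L\le E_pu_L\le D(p\|e^{-W}).$$
So the $q_L$ have bounded second moments.

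Since $u_L\ge u_L(x)$ on a half-space through $x$, the normalization bounds $u_L$ above by a fixed quadratic. The inequalities $E_pu_L\ge0$ and $2u_L(x)\le u_L(0)+u_L(2x)$ bound $u_L(0)$ below. Hence the $\nabla u_L$ have uniformly linear growth. Along a subsequence, $u_L\to u$ locally uniformly, $\nabla u_L\to\nabla u$ almost everywhere, and $q_L\to q$ in $L^1((1+|x|)dx)$. Fatou's lemma gives $E_qu\le E_pu$.

Taking $w=Lf$ in (5) shows that $E_qf\ge E_pf$ for every 1-Lipschitz convex $f$. Strassen's theorem [18] then gives a coupling with $E[S|X]=X$. The nonnegative variable $u(S)-u(X)-\nabla u(X)\cdot(S-X)$ has mean at most zero. Therefore $\nabla u(S)=\nabla u(X)$ and $E_qu=E_pu$. Any competitor $\tilde q=e^{\tilde u-W}$ satisfies
$$D(p\|\tilde q)-D(p\|q)=E_p(u-\tilde u)\ge E_q(u-\tilde u)=D(q\|\tilde q),$$
which proves minimality and uniqueness.

For (4), let $f$ be smooth with positive definite Hessian. The parabolic equation $\partial_\tau w=\operatorname{div}(\nabla f(\nabla w))$ preserves convexity and the Lipschitz constant of Lipschitz initial data [19, Theorem 3.1]. Start it at $u_L$, insert the solution in (5), integrate by parts and let $\tau\to0$. This gives
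$$\int\nabla(q_L-p)\cdot\nabla f(\nabla u_L)\le0.$$
By mollification, the same holds for every convex Lipschitz $C^1$ function $f$. Letting $L\to\infty$ proves (4) for $F=\nabla f(\nabla u(X))$. Approximating $f(y)=|y|^2/2$ gives the case $F=\nabla u(X)$.

Finally, for a smooth compactly supported vector field $\chi$, take
$$f(y)=\max_{|x|\le r}\big\{x\cdot y-u(x)-\tfrac\varepsilon2|x-\chi(y)|^2\big\}+K\varepsilon\sqrt{1+|y|^2}.$$
This function is Lipschitz and $C^1$, and it is convex for large $K=K(\chi,r)$. As $\varepsilon\to0$, its gradient converges boundedly to the projection of $\chi(y)$ onto $\arg\max_{|x|\le r}\{x\cdot y-u(x)\}$. As a function of $y=\nabla u(X)$, the point $\bar x$ maximizes $x\cdot y-u(x)$. Letting $\chi\to\bar x$ in $L^2$ and then $r\to\infty$ gives the case $F=\bar x$. ∎

When $W=\mu|x|^2/2$, put $\eta=\zeta-\mu x+\nabla u$ and $P=E|S-X|^2$. Then (4) and the identity $E\,\zeta(X)\cdot X=E\,\xi(S)\cdot S=n$ give
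$$\langle\eta,\zeta-\mu x\rangle\ge\|\eta\|^2,\qquad\langle\eta,x\rangle=\mu P.\tag{6}$$

**Lemma 2:** In Lemma 1, the law of $S$ given $\nabla u(S)$ is almost surely $\mu$-strongly log-concave on an affine subspace.

**Proof:** Fix $\mu'<\mu$, and let $m$ be the log-concave probability measure proportional to $e^{-W+\mu'|x|^2/2}$. Disintegrate it as $m=\int m_y\,\pi(dy)$ along $y=\nabla u$. Since $u$ is affine on each fiber, it suffices to show that $m_y$ is log-concave and then let $\mu'\to\mu$.

Let $A_0,A_1$ be finite unions of closed rational cubes, and let $\theta\in(0,1)$ be rational. Let $B$ be a bounded set of positive $\pi$-measure on which both $m_y(A_i)$ are bounded away from zero. Define $m^i=\int m_y(\cdot|A_i)\,\pi(dy|B)$.

Approximate $\pi(\cdot|B)$ by absolutely continuous laws, and couple $m^0$ and $m^1$ through the optimal quadratic transport maps from each such law. Relative entropy with respect to a log-concave measure is convex along the resulting interpolations [20, Sec. 9.4]. Lower semicontinuity preserves this inequality for a weak limit $(Z_0,Z_1)$ of the couplings. The unique optimal plan from $m^i$ to $\pi(\cdot|B)$ is given by $\nabla u$. Hence $Z_0$, $Z_1$ and $(1-\theta)Z_0+\theta Z_1$ lie in one fiber, and the entropy inequality implies
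$$\int_B\log m_y((1-\theta)A_0+\theta A_1)\,d\pi\ge\int_B[(1-\theta)\log m_y(A_0)+\theta\log m_y(A_1)]\,d\pi.$$
So the inequality between the integrands holds for almost every $y$, simultaneously for the countably many choices of $A_0,A_1,\theta$. It extends to compact sets and all $\theta$ by outer approximation. Borell's theorem [21] then gives a log-concave density on the affine hull of the support. ∎

### B. A Fisher Information Bound

For $c<\mu<\omega$, put $r_c(\omega)=\omega\gamma_\mu(\omega)/(\omega-c)^2$. For $K>0$, the function $\gamma_\mu-K(\omega-c)^2/\omega$ is a combination of $1,\omega,1/\omega$ and $\log\omega$, so it has at most three zeros, counted with multiplicity. It is negative at $\mu$ and at infinity, so it has at most two. Hence $r_c$ has exactly one critical point, which is its maximum.

**Lemma 3:** Let $X$ be $t$-smooth, let $c<\mu<\omega_1\le1/t$, and let $u$ be given by Lemma 1 with $W=\mu|x|^2/2$. Suppose that either

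- $c\ge0$ and $r_c'(\omega_1)=0$, or
- $\omega_1=1/t$ and $r_c'(\omega_1)\ge0$.

Then, for every real $\vartheta$,
$$G_\mu(X)\le r_c(\omega_1)\,\|\zeta-cx+\vartheta\nabla u\|^2.$$

**Proof:** Let $\varepsilon=(1/t-\mu)/N$ and $\mu_l=\mu+l\varepsilon$. Apply Lemma 1 successively to
$$W_0=\mu|x|^2/2,\qquad W_{l+1}=W_l+\varepsilon|x|^2/2+K_lu_l,$$
where the constants $K_l\ge0$ will be chosen large, one after another. This gives $u_l,q_l,S_l$ and $\bar x_l$. Put
$$D_l=D(p\|q_l),\quad P_l=E|S_l-X|^2,\quad Q_l=E|X-\bar x_l|^2,\quad \mathsf E_l\phi=\phi-E[\phi|\nabla u_l(X)].$$
We have $D_0=G_\mu(X)$. Since $W_N+\log p$ is convex, $q_N=p$, and so $D_N=P_N=0$.

*1) One step.* Integrate $\log(q_{l+1}/q_l)=u_{l+1}-(K_l+1)u_l-\varepsilon|x|^2/2$ against $p$, $q_{l+1}$ and $q_l$. With $\Delta=Eu_l(S_{l+1})-Eu_l(X)\ge0$, we get
$$D(q_{l+1}\|q_l)+(K_l+1)\Delta+\tfrac\varepsilon2P_{l+1}=D_l-D_{l+1}\le\tfrac\varepsilon2P_l-D(q_l\|q_{l+1}).\tag{7}$$

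*2) The partitions are almost nested.* By (4),
$$\langle\zeta,\mathsf E_lx\rangle\ge E\,\nabla W_l(S_l)\cdot(S_l-\bar x_l)\ge\mu_l(Q_l+P_l).\tag{8}$$
At level $l+1$, the term $K_lu_l$ contributes at least $K_lE[u_l(X)-u_l(\bar x_{l+1})]$ to the middle expression. The left side is at most $\|\zeta\|\|x\|$. So this expectation tends to zero as $K_l\to\infty$.

Let $y'$ be a measurable choice of subgradient of $u_l$ at $\bar x_{l+1}$. The expectation equals $E[u_l(X)+u_l^*(y')-X\cdot y']$, where $u_l^*$ is the convex conjugate. As $u_l$ is almost surely differentiable at $X$, it follows that $y'\to\nabla u_l(X)$ in probability. But $y'$ is a function of $\nabla u_{l+1}(X)$. Consequently, for each fixed $\phi\in L^2(p)$ and all large $K_l$,
$$\|\mathsf E_{l+1}\phi\|^2\le\|\mathsf E_l\phi\|^2+\varepsilon^2.\tag{9}$$

*3) The power decreases slowly.* Let $K_l\to\infty$ along a sequence realizing $\liminf P_{l+1}$, and take a weak limit $(X,S')$ of $(X,S_{l+1})$. This is a martingale pair. Let $q'$ be the law of $S'$, and let $P'=E|S'-X|^2\le\liminf P_{l+1}$. By (7) and lower semicontinuity,
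$$D(q'\|q_l)+D(q_l\|q')\le\tfrac\varepsilon2(P_l-P').$$
Also $\Delta\to0$, which gives $\nabla u_l(S')=\nabla u_l(X)$.

Regard $\bar x_l$ as a function of $\nabla u_l(x)$. Let $f$ be $|x-\bar x_l|^2$ minus its conditional mean under $q_l$ given $\nabla u_l$. Then $E_{q_l}f-E_{q'}f=P_l-P'$. Under a $\mu_l$-strongly log-concave law, any function with $E\nabla f=0$ has variance at most $E|\nabla f|^2/(2\mu_l)$ [22]. Applying this on each fiber, by Lemma 2, gives
$$E_{q_l}f^2\le2(Q_l+P_l)/\mu_l.$$
Strong log-concavity also bounds an exponential moment of $f$ in terms of $n$ and $\mu$ only.

Now use the elementary inequality $z(w-1)\le(w-1)\log w+z^2e^{|z|}/4$ with $w=dq'/dq_l$ and $z=-\varepsilon f$. It yields $P_l-P'\le\frac\varepsilon2E_{q_l}f^2e^{\varepsilon|f|}$. Hence, for large $K_l$,
$$0\le P_l-P_{l+1}\le\varepsilon(Q_l+P_l)/\mu_l+O(\varepsilon^2).\tag{10}$$

*4) Summation.* Put $R_l=\mu_lP_l$ and $v_l=\|\mathsf E_l(\zeta-\mu_lx)\|^2$. Inequality (8) says that $\langle\zeta-\mu_lx,\mathsf E_lx\rangle\ge R_l$. Together with (9), it gives
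$$v_l\ge v_{l+1}+2\varepsilon R_{l+1}-\varepsilon^2.$$
Let $J=\|\zeta-cx+\vartheta\nabla u\|^2$. Since $\mathsf E_0\nabla u=0$,
$$J+O(\varepsilon)\ge\|\mathsf E_l(\zeta-cx)\|^2\ge v_l+2(\mu_l-c)R_l+(\mu_l-c)^2Q_l.$$

Interpolate the $R_l$ linearly to a function $R(\omega)$ on $[\mu,1/t]$. By (10), $-P_{l+1}\le-R'\le Q_l+O(\varepsilon)$ on the $l$th interval. All errors are uniform, because $P_l\le P_0$ and $Q_l\le E|X|^2$. Therefore
$$m(\omega):=2\int_\omega^{1/t}R+2(\omega-c)R-(\omega-c)^2R'\le J+O(\varepsilon),$$
and $m\ge-O(\varepsilon)$ if $c\ge0$. Summing (7) gives
$$G_\mu(X)-O(\varepsilon)\le\frac12\int_\mu^{1/t}\frac{R}{\omega}\,d\omega=\int_\mu^{1/t}m\,r_c'\,d\omega.$$
The identity is linear in $R$, so it suffices to check it for $R=(1-\omega/\omega_2)_+$. In that case $m=\omega_2^{-1}(\omega_2-c)^2\mathbf 1_{\{\omega<\omega_2\}}$, and both sides equal $\gamma_\mu(\omega_2)$.

On the interval of integration, $r_c'$ is nonnegative below $\omega_1$ and nonpositive above it. The last integral is thus at most $r_c(\omega_1)J+O(\varepsilon)$. Let $N\to\infty$. ∎

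### C. Integration along a Path

Now let $X$ be centered and square integrable. Fix two reference variances $0\le x_1<x_0\le\infty$, and put $\theta_0=1/(x_0-x_1)$. We index the noise level $t$ by $U=\theta_0+\theta$, where $\theta=1/(x_1+t)$. Let $U_1>U_2$ correspond to $N_1<N_2$. Let $\zeta_t$ be the negative score of $X^{(t)}$, evaluated at $X^{(t)}$, and define
$$\Omega_U=\theta X^{(t)},\qquad M_U=(U/\theta)\zeta_t-\theta_0X^{(t)},\qquad\mathcal J(U)=E|M_U|^2.$$
All three are zero at $U=\theta_0$.

As a process in $\theta$, $\Omega$ is $\theta X$ plus a Brownian bridge of length $1/x_1$, or plus a Brownian motion if $x_1=0$. It is Markov and has exchangeable increments. The process $M$ is a martingale for $\Omega$, because $\zeta_t$ and $X^{(t)}-t\zeta_t=E[X|X^{(t)}]$ are.

For $U>V\ge\theta_0$, put
$$\delta=U-V,\qquad c=V/U,\qquad\Xi=(\Omega_U-\Omega_V)/\sqrt\delta,\qquad\mathcal G=G_\mu(\Xi|\Omega_V).$$
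Given $\Omega_V$, the vector $\Xi$ is $t'$-smooth for some $t'\in(0,1]$, with $t'=1$ if $x_1=0$. We apply the earlier notation to its centered conditional law and average over $\Omega_V$. By Bayes' rule, its negative score is
$$\zeta=\sqrt\delta\,\zeta_t/\theta+\big((V-\theta_0)X^{(t)}-\Omega_V\big)/\sqrt\delta.$$
Hence $\zeta-cx=\sqrt\delta\,(M_U-M_V)/U$, and
$$\mathcal J(U)-\mathcal J(V)=\delta\,\|\zeta-cx\|^2/(1-c)^2.\tag{11}$$

A *schedule* is a path $(U(s),V(s))$ on $0\le s\le\bar s=1/U_2-1/U_1$, with $1/U=1/U_1+s$, of one of two kinds:

- *flat*, if $V$ is a constant in $[\theta_0,U_2)$;
- *sloped*, if $V=\max\{\theta_0,(1/U_2+ks)^{-1}\}$ for some $k>0$.

In this subsection, primes on functions of $s$ denote derivatives. Define
$$\Pi=\int_0^s(U-V),\qquad\Lambda=\int_0^s(U^2-V^2),\qquad\mathcal P=\int_0^s(\mathcal J(U)-\mathcal J(V)).$$
For $a=1-\mu\in(0,1)$, let $\gamma=\gamma_\mu(1)$ and $\varphi=a/(2\gamma)$. As $a$ increases, $\varphi$ decreases from $\infty$ to $0$. Finally, put
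$$\rho=\frac{\mu-c}{1-c},\qquad\rho_*=1-\frac{a(1+\varphi)}2,\qquad H=-\frac{\Pi\delta'}{\delta^2},\qquad\Gamma=1-2\rho+a\varphi H.$$

**Lemma 4:** If $\varphi\ge\Lambda/(\Pi\delta)$, then $\varphi\ge1$, $0<\rho_*<\frac12$, $\rho_*\le\rho$, and
$$\Gamma\rho_*^2\le(1-2\rho_*)\rho^2.\tag{12}$$
If $\varphi=\Lambda/(\Pi\delta)$, then also $\Gamma\ge0$.

**Proof:** Put $e=\varphi-(U+V)/\delta$. Since $U+V$ decreases in $s$, we have $e\ge0$. So $\varphi\ge1$ and $\rho=\rho_*+ae/2\ge\rho_*$.

For $\tilde s<s$, let $z=((U+V)(\tilde s)-(U+V)(s))/\delta(s)$. Then $\delta(\tilde s)\le(1+z)\delta(s)$ and $|dz/d\tilde s|\ge U(s)^2/\delta(s)$. In the variable $z$, the measure $U(s)^2\delta(\tilde s)\,d\tilde s/\delta(s)^2$ therefore has density at most $1+z$. Its mass is at least $H$, and its mean is at most $e$. A measure with this density bound and mass $Z+Z^2/2$ has mean at least $Z/2$. Thus $H\le2e+2e^2$.

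Write $\rho_*=a\sigma$, so that $a\varphi=2-a-2a\sigma$. Comparing the coefficients of $e$ and $e^2$ reduces (12) to
$$(2a\varphi+a)\sigma\le1,\qquad8a\varphi\sigma^2+2a\sigma\le1.\tag{13}$$
The series $1/(a\varphi)=\sum_{j\ge0}a^j/(j+2)$ has log-convex coefficients. By Kaluza's theorem [23, Theorem 22], all nonconstant coefficients of its reciprocal are nonpositive. Hence $\sigma$ is convex and increasing in $a$, with $\sigma(0)=1/6$. Since $\varphi(4/5)<1$ and $\sigma(4/5)<0.256$, we have $a<4/5$ and $\frac16\le\sigma\le\frac16+\frac a8$. It follows that
$$(4-a)\sigma<0.86,\qquad8(2-4a/3)\sigma^2<0.57,\qquad2a\sigma<0.43.$$
This proves (13) and the bounds on $\rho_*$.

In the equality case, $\Gamma=a\varphi[\Pi(U+V)/\Lambda+H]-\mu$, and $a\varphi\ge2\mu$. It therefore suffices to prove
$$\frac{U+V}\Lambda-\frac{\delta'}{\delta^2}\ge\frac1{2\Pi}.\tag{14}$$
Rescale $(U,V,s)$ to $(U/r,V/r,rs)$ so that $U(s)=1$ and $V(s)=c$. Then $s<1$ and $U(s-v)=1/(1-v)$. The function $V$ is convex, and $w=V(0)\le1$. Consequently
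$$2\Pi\ge s(\delta+1-w+s).$$

Suppose first that $V'(s)=0$, so $\delta'=-1$. On $[0,s]$ we have
$$U^2-V^2-2(U-V)\le(U-1)^2\le s(U^2-V^2).$$
Hence $\Lambda\le2\Pi+s\Lambda\le2\Pi+2\Pi\Lambda/\delta^2$, which gives (14).

Otherwise $\delta'=kc^2-1$, $ks=1/c-1/w$ and $\Lambda=s/(1-s)-scw$. Put $\tau=(1-w+ws)/\delta$ and multiply (14) by $sw\delta$. The left side becomes $\frac{1+c\tau^2}{1+c\tau}-(1-w)$, and the right side is at most $w/(1+\tau)$. It remains to check that
$$\frac{1+(1-w)\tau}{1+\tau}\le\frac{1+c\tau^2}{1+c\tau}.$$
For $\tau\ge1$, the number $1$ lies between the two sides. For $\tau\le1$, the number $(1+\tau^2)/(1+\tau)$ does, because $1-w\le\tau$. ∎

**Lemma 5:** If $\varphi=\Lambda/(\Pi\delta)$ at $\bar s$, then $\Pi\mathcal G\le\gamma\mathcal P$ at $\bar s$. If $x_1=0$ and the schedule is flat, the condition $\varphi\ge\Lambda/(\Pi\delta)$ suffices.

**Proof:** We let $a$ depend on $s$, set $b=\Pi/\gamma$, and show that $\mathcal P-b\mathcal G$ is nondecreasing.

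When $s$ increases, $V$ does not increase. By exchangeability, we may move the increment defining $\Xi$ so that it starts at the old $V$. Conditioning on the old $\Omega_V$ can then only increase $\mathcal G$. With $V$ fixed, decreasing $\delta$ runs the Ornstein–Uhlenbeck flow on $\Xi$, and changing $\mu$ is equivalent to rescaling $\Xi$. Keeping the old minimizer $q$ as a test density, we obtain for the upper right derivative
$$2\mathcal G'\le\Big\langle\eta,\ \frac{\delta'}\delta(\zeta-x)+\frac{a'}\mu x\Big\rangle.\tag{15}$$
Here $-\log q$ is $\mu$-semiconcave and bounded below by a constant depending only on $n$ and $\mu$. Its gradient therefore grows linearly, with a constant that is square integrable over $\Omega_V$. This justifies the differentiation. It also bounds the difference quotients above, locally uniformly, so (15) may be integrated.

Consider the polynomial
$$\mathcal Q(\omega)=\Big(\frac{\omega-c}{1-c}\Big)^2-\frac b{2\delta}(\omega-\mu)\Big[\frac{\delta'}\delta(\omega-1)+\frac{a'}\mu\Big].$$
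Put $A=\mathcal Q(1)=b'\gamma/\delta$. In the variable $z=(\omega-\mu)/a$,
$$\mathcal Q=Az^2+(A-\Gamma)z(1-z)+\rho^2(1-z)^2.$$

Associate the field $\zeta-cx$ with $\omega-c$ and the field $\eta$ with $\omega-\mu$, and extend linearly. Then $\omega-\tilde c$ corresponds to a field of the form $\zeta-\tilde cx+\vartheta\nabla u$. Replacing products by inner products assigns a number $[\mathcal Q]$ to $\mathcal Q$.

Write the second field in (15) as a combination of $\zeta-cx$ and $\zeta-\mu x$. After multiplication by $-b/(2\delta)$, the coefficient of $\zeta-\mu x$ is $\mathcal Q(c)/(\mu-c)^2$. So, if $\mathcal Q\ge0$, then (6), (11) and (15) give
$$(\mathcal P-b\mathcal G)'\ge\delta\big([\mathcal Q]-A\mathcal G/\gamma\big).\tag{16}$$

For $\tilde\rho\in(0,1)$, write $z+\tilde\rho(1-z)=(\omega-\tilde c)/(1-\tilde c)$, where $\tilde c<\mu$. Then $r_{\tilde c}'(1)$ has the sign of $\varphi-\frac{1+\tilde c}{1-\tilde c}$, which is the sign of $\tilde\rho-\rho_*$. If $\tilde\rho=\rho_*$, then $\tilde c\ge0$ because $\varphi\ge1$. Lemma 3 with $\omega_1=1$ therefore gives
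$$[(z+\tilde\rho(1-z))^2]\ge\mathcal G/\gamma\tag{17}$$
for $\tilde\rho=\rho_*$, and for all $\tilde\rho\in[\rho_*,1)$ when $x_1=0$.

For the first claim, define $a(s)$ by $\varphi=\Lambda/(\Pi\delta)$ for all $s$. Differentiate $\Pi=b\gamma$ and $\Lambda/\delta=ba/2$, and eliminate $a'$. The result is $A(1-2\rho_*)=\Gamma$. Thus
$$\mathcal Q=A(z+\rho_*(1-z))^2+(\rho^2-A\rho_*^2)(1-z)^2.$$
Both coefficients are nonnegative by Lemma 4, so (16) is nonnegative by (17). As $s\to0$, both $\Pi$ and $\mathcal P$ vanish while $\mathcal G/\gamma$ stays bounded. This proves the first claim.

For the second claim, $H>0$, so $Z=\sqrt{\Gamma+\rho^2}>1-\rho$. Solve the differential equation $A=(\rho+Z)^2$ for $a$, backward from $\bar s$. Stop when $\varphi=\Lambda/(\Pi\delta)$ or $s=0$. Since $A>1$, we have $a'<0$, so $a$ remains in $[a(\bar s),4/5]$. Along this path,
$$\mathcal Q=A(z+\tilde\rho(1-z))^2,\qquad\tilde\rho=\rho/(\rho+Z),$$
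and $\tilde\rho\ge\rho_*$ by (12). So (16) is again nonnegative. At the stopping point, $\mathcal P-b\mathcal G\ge0$, either by the first claim or because $s=0$. ∎

For $d>0$, define
$$\Psi=\sup_Y\Big\{I(Y;X^{(N_2)}+Y)-\frac{E|Y|^2}{2d}\Big\}.$$

**Lemma 6:** Let $\mu=(x_1+N_2)/d<1$, and take a schedule with $V(\bar s)=\theta_0$. Suppose that $\varphi\ge\Lambda/(\Pi\delta)$ at $\bar s$, with equality if $x_1>0$. Then $\Pi\Psi\le\gamma\mathcal P$ at $\bar s$.

**Proof:** At $(U_2,\theta_0)$ we have $\Xi=X^{(N_2)}/\sqrt{x_1+N_2}$, so $\Psi\le\mathcal G$ by (3). Lemma 5 then leaves only sloped schedules with $x_1=0$.

In that case we first show that $\Psi\le\mathcal G$ at $(U_2,V)$ for every $V\in[\theta_0,U_2)$. The pair $O=(\Xi+Y,\Omega_V)$ is a Gaussian observation of $(X,Y)$. Its Gram matrix has diagonal entries $1/N_2$ and $1$, and off-diagonal entry $\sqrt\delta$. By the vector I-MMSE formula [24], the derivative of $I(X,Y;O)$ in $\sqrt\delta$ is $E\operatorname{tr}\operatorname{Cov}(X,Y|O)$. This is nonpositive, since $y\mapsto-E[X|O,Y=y]$ is the gradient of a convex function. The term $I(X;O|Y)$ does not depend on $\delta$. Hence $I(Y;\Xi+Y|\Omega_V)$ is nondecreasing in $V$, and (3) gives the assertion.

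For $0<z\le1$, let $\Sigma_z$ be the schedule with $V(zs)$ in place of $V(s)$. Let $F_z$ be the flat schedule at level $V(z\bar s)$. They have the same endpoint. For each of $\Pi,\Lambda,\mathcal P$, the endpoint values satisfy
$$z\,\Sigma_z=\int_0^zF_v\,dv.$$
For a flat schedule,
$$\Lambda/\Pi=\bar U+V+\operatorname{Var}(U)/(\bar U-V),$$
where the mean $\bar U$ and the variance are taken over uniform $s$. This increases in $V$. So the ratio $\Lambda/(\Pi\delta)$ for $F_z$ is at most that for $\Sigma_z$.

The ratio for $\Sigma_z$ tends to infinity as $z\to0$. Let $z$ be the largest value at which it equals $\varphi$. Lemma 5 applies to $\Sigma_z$ and to every $F_v$ with $v>z$, so each of them satisfies $\Pi\Psi\le\gamma\mathcal P$. Summing according to $\Sigma_1=z\Sigma_z+\int_z^1F_v\,dv$ completes the proof. ∎

### D. Completion of the Proof

**Proof (Theorem 1):** Center $X$, put $d=\alpha/\beta$ (any $d>0$ if $\alpha=0$), and optimize over $Y$. The functional becomes
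$$\Phi(X)=\alpha\Psi+\lambda\mathsf h(X^{(N_1)})-(\lambda+\kappa)\mathsf h(X^{(N_2)})-\tfrac\nu2E|X|^2.$$
Let $nF(x)$ and $n\psi(x)$ be the values of $\Phi$ and $\Psi$ at $\mathcal N(0,xI)$. We show that $\Phi\le n\sup F$ for all $\alpha,\lambda,\kappa,\nu\ge0$ and $d>0$. Conditioning on $X$ gives $0\le\Psi\le n\psi(0)$. So, if $\lambda=0$, every term is maximized by $X=0$. We assume $\lambda>0$.

*1) Two maximizers.* Suppose that $F$ has maximizers $x_1<d-N_2<x_0<\infty$, and use them as the reference variances. Let $D_t$ be the relative entropy of $X^{(t)}$ from $\mathcal N(0,(x_0+t)I)$. The condition $F'(x_0)=0$ gives
$$\Phi=nF(x_0)+\alpha\Psi-\lambda D_{N_1}+(\lambda+\kappa)D_{N_2},\qquad\nu=\theta_0^2\Big[\lambda\bar s-\kappa\Big(\frac1{\theta_0}-\frac1{U_2}\Big)\Big].$$
De Bruijn's identity reads $D_t=\frac12\int_{\theta_0}^U\mathcal J(v)v^{-2}dv$. Take the sloped schedule with $k=\lambda/\kappa$, or the flat schedule at $\theta_0$ if $\kappa=0$. Since $\nu\ge0$, it ends at $V=\theta_0$. Therefore
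$$\Phi=nF(x_0)+\alpha\Psi-\lambda\mathcal P/2.$$

For $X\sim\mathcal N(0,xI)$, we have $\mathcal J=n\theta_0^2(x_0-x)^2/(x+t)$. At $x=x_1$, the quantity $\mathcal P/n$ thus has value $\Pi$ and $x$-derivative $-\Lambda$. At the same point, $\psi$ has value $\gamma$ and derivative $-a\delta/2$. The conditions $F(x_1)=F(x_0)$ and $F'(x_1)\le0$ become
$$\alpha\gamma=\lambda\Pi/2,\qquad\varphi\ge\Lambda/(\Pi\delta),$$
with equality if $x_1>0$. Lemma 6 gives $\Phi\le nF(x_0)$.

*2) The case $\nu=\kappa=0$.* Here $F=\alpha\psi-\lambda\ell/2$, where $\ell(x)=\log\frac{x+N_2}{x+N_1}$, and $\sup F\ge F(\infty)=0$. Take $x_0=\infty$ and $V=0$. With $J_t=E|\zeta_t|^2\le n/t$, we have
$$\mathcal P=\int_{N_1}^{N_2}J_t\,dt=2[\mathsf h(X^{(N_2)})-\mathsf h(X^{(N_1)})]=n\ell(\hat x)$$
for some $\hat x\ge0$. It suffices to find $x_1\le\hat x$ with $\Psi\le n\psi(x_1)\ell(\hat x)/\ell(x_1)$, because then $\Phi\le nF(x_1)\ell(\hat x)/\ell(x_1)$.

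This is immediate if $d\le N_2$. Otherwise let $x_1$ maximize $\psi/\ell$ on $[0,\hat x]$. Since $\Pi=\ell(x_1)$ and $\Lambda=-\ell'(x_1)$, Lemma 6 applies unless $x_1=\hat x$ and $\varphi<\Lambda/(\Pi\delta)$. In that remaining case, put $v=\hat x+N_2$. We prove
$$G_\mu(X^{(N_2)})\le n\gamma_\mu(1/v)\tag{18}$$
at $\mu=1/d$, which gives $\Psi\le n\psi(\hat x)$.

By Stam's inequality, $n/J_t-t$ is nondecreasing. So $J_t-n/(\hat x+t)$ can change sign only from positive to negative. Its integral over $[N,N_2]$ is therefore nonpositive for every $N\in[N_1,N_2)$, and $J_{N_2}\le n/v$.

Apply Lemma 5 on $[N,N_2]$ with $x_1=\hat x$. It proves (18) at $\mu=(1-a_N)/v$, where $a_N$ solves $\varphi=\Lambda/(\Pi\delta)$. The value $a_N$ is continuous in $N$, and $a_{N_1}<1-v/d$. As $N\to N_2$, we have $\varphi(a_N)\to1$, so eventually $a_N>1/2$. Thus (18) holds either at $1/d$ or at some $\mu_0\in(1/d,1/(2v))$.

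For $\mu\le1/(2v)$, apply Lemma 1 to $X^{(N_2)}$ and put $f=\mu x-\nabla u$. Convexity of $u$ gives $\langle\zeta,f\rangle\le n\mu$. By (6),
$$\mu^2P\le\langle\zeta,f\rangle-\|f\|^2\le(1-2\mu v)\langle\zeta,f\rangle+\mu^2v^2J_{N_2}\le n\mu(1-\mu v).$$
Inequality (7) with $K_0=0$ now gives $G_\mu-G_{\mu+\varepsilon}\le n\varepsilon(1/\mu-v)/2$. Since $\partial_\mu\gamma_\mu(1/v)=-(1/\mu-v)/2$, integration carries (18) from $\mu_0$ down to $1/d$.

*3) The general case.* Let $\nu+\kappa>0$, and let $x_*$ maximize $F$. On each side of $d-N_2$, the function $(x+N_1)(x+N_2)F'(x)$ is a polynomial of degree at most two, and both polynomials are positive at $-N_1$. The polynomial for $F-\alpha\psi$ is concave, so $F-\alpha\psi$ is strictly unimodal. The coincidence $x_*=d-N_2>0$ can thus occur for only one value of $d$, which we exclude by continuity.

If $x_*>d-N_2>0$, increase $\alpha$, with $d$ fixed, until a second maximizer appears below $d-N_2$. This can only increase $\Phi$, and it leaves $\max F$ unchanged. Case 1 then applies.

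Otherwise, let $\mathsf h_i^*$ be the entropy of $\mathcal N(0,(x_*+N_i)I)$, and consider
$$\begin{aligned}
\Delta_1&=D\big(X^{(N_2)}\,\|\,\mathcal N(0,(x_*+N_2)I)\big),\\
\Delta_2&=(x_*+N_2)[\mathsf h(X^{(N_2)})-\mathsf h_2^*]-(x_*+N_1)[\mathsf h(X^{(N_1)})-\mathsf h_1^*].
\end{aligned}$$
Both are nonnegative, the second by the entropy power inequality. Their Gaussian values and first derivatives vanish at $x_*$. Adding a multiple of $\Delta_1$ to $\Phi$ lowers $\nu$ and raises $\kappa$. Adding a multiple of $\Delta_2$ lowers both $\lambda$ and $\kappa$.

Add $\Delta_1$ continuously until $\nu=0$, and then add $\Delta_2$ until $\lambda=0$ or $\kappa=0$. Stop earlier if a second maximizer appears. Throughout this process, either $F'(x_*)<0$ or $F''(x_*)<0$, because a double root of the polynomial would make $F$ increase past $x_*$. Also $F(x)\to-\infty$ as $x\to\infty$ while $\nu+\kappa>0$. So $x_*$ remains a maximizer until we stop.

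If $d\le N_2$, unimodality rules out a second maximizer. If $d>N_2$, a second maximizer must exceed $d-N_2$, since two in $[0,d-N_2]$ would give the polynomial three roots. We therefore end in Case 1, in Case 2, or with $\lambda=0$. In each case the enlarged functional is at most $nF(x_*)$, and hence so is $\Phi$. ∎

## V. EXAMPLES

Let $\mathcal R_G$ be the Gaussian inner bound of [6, Theorem 5], enlarged by coded time sharing with power control. It satisfies the first two inequalities of (1), where $x$ and $y$ are the powers of the private codewords. If no power is left for the common codeword, it also satisfies $R_0+R_2\le EC(g_2y/(1+g_1x))$.

**Theorem 4:** For every less noisy channel, there are powers $P_1,P_2>0$ and a triple in $\mathcal C$ with $R_0>0$, such that the same $R_1,R_2$ force $R_0=0$ in $\mathcal R_G$.

**Proof:** Take $\kappa=0$, $\lambda=1$ and $x_0>d-1>0$, and choose $\nu>0$ so that $F'(x_0)=0$. Increase $\alpha$ from zero as in Case 3 above. Then $\mathcal L$ in (2) has two maximizers, at which $1+g_1x+g_2y$ takes the distinct values $1+x_0$ and $d$.

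Let $(x,y)$ be uniform on these two points. Set $P_1=Ex$ and $P_2=Ey$, and take $R_1,R_2$ with equality in (1). By Theorem 3, we can also achieve
$$R_0=C(E[g_1x+g_2y])-EC(g_1x+g_2y)>0.$$
Any allocation achieving the same $R_1,R_2$ must maximize $E\mathcal L$. Since $\alpha,\nu,\beta>0$, it spends all of $P_1$ and $P_2$ on the private codewords and meets the bound on $R_2$ with equality. In $\mathcal R_G$, this leaves $R_0=0$. ∎

For a numerical instance, take $h_1=h_2=2$, $g_1=g_2=1$, $P_1=3/2$ and $P_2=1/2$. In (2), set
$$\lambda=1,\quad\kappa=0,\quad\nu=\frac1{56},\quad\alpha=\frac{\log(7/4)-3/28}{\log2-1/2}\approx2.343,\quad\beta=\frac\alpha4.$$
The maximizers are $(3,0)$ and $(0,1)$. Hence
$$(R_0,R_1,R_2)=\Big(\tfrac14\log\tfrac98,\ \tfrac14\log\tfrac74,\ \tfrac14\log2\Big)$$
is achievable and lies outside $\mathcal R_G$. The common message has no power of its own here: it is carried entirely by the rotation.

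## VI. Conclusions

The secrecy capacity region of the less noisy Gaussian CMAC-CM is given by (1) at all powers. Conditionally Gaussian inputs are optimal, but ordinary time sharing among Gaussian inputs can be strictly suboptimal. When $h_1>g_1$ and $h_2/g_2<h_1/g_1$, as in the numerical examples of [6], we have proved only that (1) is an outer bound. We have not treated randomization at the second encoder, and Theorem 1 does not by itself determine the capacity region of the Z-interference channel.
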